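\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{{\rm err}}
\newcommand{\sgn}{{\rm sgn}\,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Depth separation in classification error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a second hidden layer can save exponentially many neurons when a network is judged only by its probability of misclassification. We show that it can, for every continuous, non-polynomial activation that is definable in an o-minimal structure; the sigmoid, tanh, softplus, GELU and ReLU are examples.

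For each such activation there is a compactly supported density on $\R^{2d+1}$ and a labelling that a network with two hidden layers and $O(d^2)$ neurons classifies perfectly, while every network with one hidden layer and at most $2^{d/2}/d$ neurons errs with probability at least $1/2-2/d$. The weights are unrestricted. The two classes are very close to one another, and for a general activation we do not estimate their distance.

The proof is based on the fact that a sum of few ridge functions satisfies a linear differential equation, and on a way of passing to a nonzero limit in that equation when the weights diverge.
\end{abstract}

\section{Introduction}
Understanding what is gained by adding a layer to a neural network is one of the basic problems in the theory of deep learning, and its first instance is the comparison between one hidden layer and two. Given an activation $\sigma:\R\to\R$, a $\sigma$-network with one hidden layer of width $n$ is a function
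\begin{equation} \label{eq:net}
F(u)=c_0+\sum_{j=1}^n c_j\,\sigma(\inr{w_j,u}+b_j).
\end{equation}
In a network with two hidden layers, the vector $u$ in \eqref{eq:net} is replaced by the outputs of another layer of neurons. For regression, the advantage of the extra layer was established by Eldan and Shamir.

\begin{Theorem} \label{thm:ES} \cite{ES}
Let $\sigma$ be the ReLU or the sigmoid. There is a constant $c>0$ such that for every large $d$ there are a probability measure $\mu$ on $\R^d$ and a bounded $\sigma$-network $g$, with two hidden layers of width polynomial in $d$, for which $\E_\mu(F-g)^2\geq c$ whenever $F$ is as in \eqref{eq:net} and $n\leq ce^{cd}$.
\end{Theorem}

There are now many results of this kind; see, e.g., \cite{Dan,SS,SRV,BGO}, and \cite{Saf} for a recent $L_2$ hierarchy between all adjacent depths of ReLU networks. They concern the \emph{values} of the network. A classifier only has to produce the right sign: if $U$ is a random input and $Y\in\{-1,1\}$ is its label, the quantity that matters is
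$$
\err(F)=Pr(\sgn F(U)\neq Y),
$$
where $\sgn s=1$ for $s>0$ and $\sgn s=-1$ otherwise. The question we address is whether Theorem \ref{thm:ES} has a counterpart for $\err$.

A lower bound in $L_2$ gives no information on that question. For example, the indicator of a Euclidean ball is one of the standard hard functions for regression \cite{SS}. Nevertheless, up to a dilation by $1\pm\eta$, the ball is the set on which a threshold network with one hidden layer and ${\rm poly}(d,1/\eta)$ neurons is positive \cite{CB,AFM}. Nor is it enough to show that a shallow network cannot classify \emph{every} point correctly. The network may be huge on the small set on which it errs, and then integrals of $F$ say nothing about its typical sign.

Much less is known for $\err$. Telgarsky \cite{Tel} obtained exponential separations in classification error for semi-algebraic gates, but the depth of the deeper network has to grow; between two fixed depths, his count of oscillations yields a polynomial gap. On the Boolean cube, the exponential lower bounds of \cite{Haj,For} restrict the weights in one of the layers and do not allow a constant error, and with unrestricted weights only polynomial bounds are available (see \cite{KW}, and \cite{LRWW} for sigmoid gates). The one accessible case is that of piecewise linear activations. Such a network is affine on most short segments, a fact exploited in \cite{SS}, and we explain in Section \ref{sec:method} how a separation follows from it in a few lines. That argument is not available for a curved activation, since large weights magnify curvature on a segment of any length. As far as we know, no superpolynomial separation between one and two hidden layers at a constant classification error has been obtained for the sigmoid, or for any other smooth activation, with unrestricted weights.

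\vskip0.4cm
We obtain an exponential separation under a qualitative assumption on the activation. Recall that an \emph{o-minimal structure} is a collection of subsets of the spaces $\R^r$, called definable sets, which contains the semi-algebraic sets, is closed under Boolean operations, products and projections, and in which every definable subset of $\R$ is a finite union of points and intervals. A function is definable if its graph is.

\begin{Definition} \label{def:tame}
A family ${\cal G}$ of functions from $\R$ to $\R$ is tame if there is a function $g:\R\times\R^r\to\R$, definable in some o-minimal structure, such that ${\cal G}\subset\{g(\cdot,\theta):\theta\in\R^r\}$. A function $\sigma$ is tame if $\{\sigma\}$ is.
\end{Definition}

This is the assumption that leads to the finiteness of the VC dimension of sigmoidal networks in \cite{MS}. The ReLU, sigmoid, tanh, softplus, ELU and SiLU are tame by \cite{Wil}, and GELU is tame by \cite{Spe}. So is the family of all splines with a given degree and a given number of knots.

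\begin{Theorem} \label{thm:main}
Let $\sigma$ be tame, continuous and not a polynomial, and let $d\geq4$. There is a random pair $(U,Y)\in\R^{2d+1}\times\{-1,1\}$, where $U$ has a bounded, compactly supported density, for which the following holds.
\begin{description}
\item{$(1)$} There is a $\sigma$-network with two hidden layers, of widths at most $4d+1$ and $d^2$, whose error is $0$.
\item{$(2)$} Every $\sigma$-network $F$ with one hidden layer of width at most $2^{d/2}/d$ satisfies
$$
\err(F)\geq\frac12-\frac2d.
$$
\end{description}
\end{Theorem}

The distribution is easy to describe. Let $X$, $Z$ and $T$ be independent and uniformly distributed on $[0,1]^d$, $\{0,1\}^d$ and $\{1,...,k\}$ respectively. For $\tau>0$ set
\begin{equation} \label{eq:dist}
U_\tau=\bigl(X,\ \inr{X,Z}+\tau T,\ Z\bigr) \ \ \ {\rm and} \ \ \ Y=(-1)^T,
\end{equation}
and denote the error for this pair by $\err_\tau$. Thus, as in \cite{Dan}, the target is an oscillating function of an inner product. The vector $U$ in Theorem \ref{thm:main} is a small perturbation of $U_\tau$.

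The lower bound holds even if each neuron chooses its own activation. Let ${\cal R}_n({\cal G})$ be the class of functions $c_0+\sum_{j=1}^n c_jg_j(\inr{w_j,\cdot}+b_j)$ with $g_j\in{\cal G}$ and arbitrary real weights, and put $D_m=\sum_{i=0}^m\binom{d}{i}$.

\begin{Theorem} \label{thm:lower}
Let ${\cal G}$ be a tame family, $d\geq2$, $k,n\geq1$ and $1\leq m\leq d$. Then
$$
\liminf_{\tau\to0}\ \inf_{F\in{\cal R}_n({\cal G})}\err_\tau(F)\ \geq\ \frac12\left(1-\frac mk-\frac{(m+3)n^2}{D_m}\right).
$$
\end{Theorem}

Note that the network is chosen after $\tau$, so its weights may be arbitrarily large compared with $1/\tau$. Taking $m=d$ and $k=\lceil d/\eps\rceil$, one sees that for a fixed $\eps$ and large $d$, a deep network of \emph{linear} size already forces an error of $1/2-\eps$. We show in Section \ref{sec:limits} that for activations such as the sigmoid the tradeoff between $n$ and $m$ has the right form, and that tameness cannot be omitted.

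\begin{Remark}
The proof of Theorem \ref{thm:lower} uses compactness and gives no estimate on how small $\tau$ has to be. Consequently, we have no bound on the weights of the deep network in Theorem \ref{thm:main}. For the ReLU one may take $\tau=2^{-d}/k$, by \eqref{eq:relu} below. Whether a superpolynomial separation in classification error is possible for a deep network with polynomially bounded weights and a unit margin is a different question, which we do not resolve.
\end{Remark}

The idea of the proof is described in Section \ref{sec:method}, and the details are given in Section \ref{sec:proofs}.

\section{Counting sign changes} \label{sec:method}
Given $X=x$ and $Z=z$, the input is one of $k$ points on a segment of length less than $k\tau$, and the labels of these points alternate. If $\sgn F$ changes fewer than $m$ times along the $k$ points, they split into at most $m$ runs on which the prediction is constant. On each run the correct predictions outnumber the wrong ones by at most one. Therefore,
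\begin{equation} \label{eq:runs}
\err_\tau(F)\geq\frac12\left(1-\frac mk-Pr\bigl(\sgn F \ {\rm changes \ at \ least} \ m \ {\rm times}\bigr)\right),
\end{equation}
where the probability is with respect to $X$ and $Z$.

Consider the ReLU first. On the segment, the argument of a neuron has the form $\inr{w'+w_0z,x}+w_0\tau t+b(z)$, $1\leq t\leq k$. If $w_0=0$, it does not depend on $t$. Otherwise, $\|w'+w_0z\|_\infty\geq|w_0|/2$ for all but at most one $z\in\{0,1\}^d$, and for such $z$ the argument vanishes somewhere on the segment with probability at most $2k\tau$. When no neuron crosses its kink, $F$ is affine in $t$ and changes sign at most once. Hence
\begin{equation} \label{eq:relu}
\err_\tau(F)\geq\frac12\left(1-\frac2k-n(2^{-d}+2k\tau)\right).
\end{equation}

For the sigmoid, \eqref{eq:relu} is false. A network of width $d^{O(m)}$ can change sign $m$ times on every segment, however small $\tau$ is (see Section \ref{sec:limits}). To show that many sign changes are expensive, we proceed as follows.

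\begin{description}
\item{$(a)$} Fix $z$. The network becomes a sum of $n$ ridge functions on $\R^{d+1}$ whose directions $w_1,...,w_n$ do not depend on $z$. The segments accumulate on the hyperplane orthogonal to $\nu_z=(-z,1)$.

\item{$(b)$} If $P$ is a homogeneous polynomial of degree $m$ that vanishes at $w_1,...,w_n$, then $P(\partial)F=0$. A dimension count shows that for most $z$ one can arrange that $P(\nu_z)\neq0$; that is, the hyperplane is not characteristic for this equation.

\item{$(c)$} As $\tau\to0$, $m$ sign changes turn into a zero of order $m$ along the hyperplane. A smooth solution that has such a zero on a non-characteristic hyperplane vanishes there to every order.

\item{$(d)$} This is a contradiction, provided that the networks can be normalized so as to converge, together with their derivatives, to a limit that does not vanish to every order.
\end{description}

Steps $(b)$ and $(c)$ use classical ideas. For differential operators that annihilate ridge functions see \cite{DS}; the dimension count is in the spirit of the partial derivative method \cite{NW}; and $(c)$ is the formal part of the Cauchy--Kovalevskaya theorem.

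The difficulty is in $(d)$. A sigmoid with large weights can behave like $\exp(\lambda\inr{w,\cdot})$ with $\lambda\to\infty$, and no multiple of that function has a nonzero smooth limit. Moreover, directions may collide and neurons may cancel to any accuracy, so the size of $F$ cannot be read from the individual neurons. We will show that, locally, a tame sum of ridge functions can grow quickly only in the direction of one of the $w_j$'s. Step $(d)$ is then carried out on a slice orthogonal to a suitable $w_j$. The need to prepare for all $n$ slices is the reason for the factor $n^2$ in Theorem \ref{thm:lower}.

\section{Proofs} \label{sec:proofs}
Fix an o-minimal structure. We use three standard facts, which can be found in \cite{vdD}.
\begin{description}
\item{$(T1)$} Sets and functions that are described by first-order formulas in terms of definable ones are definable. This applies to algebraic operations, to derivatives, and to the set of points near which a function is $C^s$, also in the presence of parameters.
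\item{$(T2)$} If $A\subset\R\times\R^r$ is definable, the number of connected components of the section $A_\theta=\{x:(x,\theta)\in A\}$ is bounded uniformly in $\theta$.
\item{$(T3)$} Definable sets are measurable. For every $s$, a definable function is $C^s$ near every point outside a definable set of measure zero. In dimension one that set is finite.
\end{description}
A \emph{box} is a product of compact intervals of positive length, and $|A|$ denotes the measure of $A$. We begin with a well-known observation.

\begin{Lemma} \label{lem:box}
Let $Q\subset\R^d$ be a box, let $A\subset Q\times\R^r$ be definable and let $\eta>0$. There is a finite collection of boxes such that every section with $|A_\theta|\geq\eta|Q|$ contains one of them.
\end{Lemma}

\begin{proof}
We may assume that $Q=[0,1]^d$. By $(T2)$, there is $M$ such that every fibre of every $A_\theta$ in the direction of the last coordinate has at most $M$ components. Divide $[0,1]$ into $K=\lceil6M/\eta\rceil$ closed intervals of equal length. A fibre of measure at least $\eta/2$ contains an interval of length $3/K$, and hence one of the $K$ intervals. This settles the case $d=1$. If $d>1$, the points $x'\in[0,1]^{d-1}$ that have such a fibre form a set of measure at least $\eta/2$. Thus, for one of the $K$ intervals $J$, the set $\{x':\{x'\}\times J\subset A_\theta\}$ has measure at least $\eta/(2K)$. For each $J$ these sets are the sections of a definable set, and the claim follows by induction.
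\end{proof}

\subsection{Tame sequences}
A sequence of functions on a box $Q$ is \emph{tame} if it has the form $a_N=a(\cdot,\theta_N)$, where $a$ is definable and $(\theta_N)$ is an arbitrary sequence of parameters. Tame sequences of sets are defined in the same way. By $(T1)$, tameness is preserved by algebraic operations and by derivatives in directions that may depend on $N$, wherever these are defined.

From here on the index $N$ is usually omitted. We write $a\lesssim b$ if $|a_N(p)|\leq C|b_N(p)|$ for every $N$ and every $p\in Q$. The constant $C$ may depend on anything other than $N$ and $p$. A \emph{reduction} consists of passing to a subsequence and replacing $Q$ by a smaller box that does not depend on $N$. Estimates of the form $a\lesssim b$ survive a reduction, and only finitely many reductions will be made.

By Lemma \ref{lem:box}, if a tame sequence of subsets of $Q$ has measure bounded away from $0$, then after a reduction all of them contain $Q$. In particular, after a reduction one may assume that a given tame sequence is $C^s$; that it either vanishes identically or has no zeros; and that finitely many given sequences are ordered in the same way for every $N$ and at every point.

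The next lemma is a version for sequences of the familiar rules of growth in Hardy fields \cite{Ros}.

\begin{Lemma} \label{lem:calc}
Let $a$, $G$ and $\Lambda\geq1$ be tame sequences. Each of the following holds after a reduction.
\begin{description}
\item{$(1)$} Either $a\lesssim1$, or $|a|\to\infty$ uniformly on $Q$.
\item{$(2)$} If $a\lesssim1$ then $\|\nabla a\|\lesssim1$.
\item{$(3)$} If $\Lambda^{-q}\lesssim a\lesssim\Lambda^q$ for a positive integer $q$, then $\|\nabla a\|\lesssim\Lambda^{1/2}a$.
\item{$(4)$} Let $L=L_N$ be subspaces. Assume that $G$ has no zeros, that $\|{\rm Proj}_L\nabla G\|\lesssim\Lambda G$, and that $a\lesssim G$. Then for a given $s$ one has $\partial_{v_1}\cdots\partial_{v_s}a\lesssim\Lambda^sG$, uniformly over unit vectors $v_1,...,v_s\in L$.
\end{description}
\end{Lemma}

\begin{proof}
$(1)$ Let $M_N$ be a median of $|a_N|$ on $Q$. If $(M_N)$ has a bounded subsequence, reduce to the sets $\{|a_N|\leq M_N\}$ along it. Otherwise, reduce to the sets $\{|a_N|\geq M_N\}$.

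$(2)$ Apply $(1)$ to each partial derivative. By the mean value theorem, the second alternative is incompatible with $a\lesssim1$.

$(3)$ The ratio $\|\nabla a\|/|a|$ is the same for $a$ and for $1/a$, so we may assume that $|a|\geq1$. Applying $(2)$ to $b=|a|^{-1/(2q)}$,
$$
\frac{\|\nabla a\|}{|a|}=2q\frac{\|\nabla b\|}{b}\lesssim|a|^{1/(2q)}\lesssim\Lambda^{1/2}.
$$

$(4)$ By multilinearity, it suffices to consider vectors from an orthonormal basis of $L$. Applying $(2)$ to $1/\Lambda$ shows that $\|\nabla\Lambda\|\lesssim\Lambda^2$. Suppose that a derivative of $a$ of order $s$ has the form $b\Lambda^sG$ with $b\lesssim1$. Then $\|\nabla b\|\lesssim1$ by $(2)$, and for a unit vector $v\in L$,
$$
\partial_v(b\Lambda^sG)=(\partial_vb)\Lambda^sG+sb\Lambda^{s-1}(\partial_v\Lambda)G+b\Lambda^s\partial_vG\lesssim\Lambda^{s+1}G.
$$
The claim follows by induction on $s$.
\end{proof}

\subsection{Sign changes near a hyperplane}
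We first show that a sum of ridge functions is controlled by its derivatives on a hyperplane. It is important that the estimate does not deteriorate when directions collide.

\begin{Lemma} \label{lem:prop}
Let $A,\rho>0$, let $v_1,...,v_n\in\R^{d-1}$ have norm at most $A$, and set
$$
\Gamma=\{(y,t)\in\R^{d-1}\times\R:\|y\|+A|t|<\rho\}.
$$
Assume that $f\in C^{s+n}(\Gamma)$ satisfies $\prod_{i=1}^n(\partial_t+\partial_{v_i})f=0$, and that $|\partial_y^\alpha\partial_t^rf(y,0)|\leq M$ whenever $\|y\|<\rho$, $r<n$ and $|\alpha|+r\leq s+n$. Then all the derivatives of $f$ of order at most $s$ are bounded on $\Gamma$ by $CM$, where $C$ depends only on $d,n,s,A$ and $\rho$.
\end{Lemma}

\begin{proof}
The equation expresses $\partial_t^nf$ as a combination, with bounded coefficients, of derivatives of total order $n$ and of order less than $n$ in $t$. By induction on the order in $t$, all the derivatives of $f$ of order at most $s+n$ are bounded by $CM$ on $\{t=0\}$.

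Let $f_0$ be a derivative of $f$ of order at most $s$, and put $f_i=(\partial_t+\partial_{v_i})f_{i-1}$. Then $f_n=0$, and for $(y,t)\in\Gamma$,
$$
f_{i-1}(y,t)=f_{i-1}(y-tv_i,0)+\int_0^tf_i\bigl(y-(t-t')v_i,t'\bigr)\,dt'.
$$
The path of integration lies in $\Gamma$. Therefore $\sup_\Gamma|f_{i-1}|\leq CM+(\rho/A)\sup_\Gamma|f_i|$, and the claim follows by descending from $i=n$.
\end{proof}

Fix $z\in\{0,1\}^d$, and set $\nu=(-z,1)$, $H=\nu^\perp\subset\R^{d+1}$ and $e_0=(0,...,0,1)$. Note that $\inr{e_0,\nu}=1$. Boxes and measure are transferred from $\R^d$ to $H$ by the map $x\mapsto(x,\inr{x,z})$, and gradients of functions on $H$ are taken within $H$. Consider a sequence of functions on $\R^{d+1}$,
$$
F(p)=\sum_{j=1}^ng_j(\inr{w_j,p}),
$$
where the unit vectors $w_j$ and the functions $g_j$ depend on $N$, and all the $g_j$'s belong to one tame family. We impose two conditions on the directions.
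\begin{description}
\item{$(A)$} For every $i,j$ there is a convergent sequence of vectors $e_{ij}=e_{ji}$ that are orthogonal to $w_i$ and to $w_j$ and satisfy $\inr{e_{ij},\nu}=1$.
\item{$(B)$} For every $j$ there is a convergent sequence of homogeneous polynomials $P_j$ of degree $m$ on $\R^{d+1}$ that are invariant under translations along $w_j$, vanish at $w_1,...,w_n$, and satisfy $\lim P_j(\nu)\neq0$.
\end{description}

\begin{Theorem} \label{thm:core}
Assume that $(A)$ and $(B)$ hold, let $\tau=\tau_N\to0$, and let $Q\subset H$ be a box. The measure of the set of $p\in Q$ for which $(\sgn F(p+\tau te_0))_{t=1}^k$ changes at least $m$ times tends to $0$.
\end{Theorem}

\begin{proof}
Assume otherwise. There are finitely many sign patterns, so after a reduction there is a single pattern $(\eps_t)_{t=1}^k$, with at least $m$ changes, such that
\begin{equation} \label{eq:pattern}
\sgn F(p+\tau te_0)=\eps_t \ \ \ {\rm for \ every} \ p\in Q \ {\rm and} \ t=1,...,k.
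\end{equation}
We may assume that each $w_j$ converges. By $(A)$, neither $w_j$ nor its limit is parallel to $\nu$. Thus
$$
L_j=H\cap w_j^\perp
$$
has dimension $d-1$, and we identify it with $\R^{d-1}$ using an orthonormal basis, which may also be assumed to converge.

By $(T2)$ and $(T3)$, each $g_j$ is $C^{3(n+m)}$ outside a set of bounded cardinality. The exceptional points correspond to a bounded number of hyperplanes in $\R^{d+1}$. Along a subsequence, each one of them either escapes to infinity or converges to a hyperplane different from $H$. Choose an interior point of $Q$ that lies on none of the limits, and shrink $Q$ around it. We may then assume that all the summands of $F$ are $C^{3(n+m)}$ on a neighbourhood of $Q$ in $\R^{d+1}$ that does not depend on $N$.

\vskip0.3cm
\noindent{\bf Step 1: slices.} Call a pair $(j,e)$ \emph{admissible} if $e$ is one of the sequences $e_{ij}$, $1\leq i\leq n$. In that case $w_j^\perp=L_j+\R e$. Given an admissible pair and an interior point $p_0$ of $Q$, set
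\begin{equation} \label{eq:slice}
f(y,t)=F(p_0+y+te), \ \ \ y\in L_j, \ t\in\R.
\end{equation}
The vectors $v_i=e_{ij}-e$ belong to $L_j$ and are bounded. The operator $\partial_t+\partial_{v_i}$ is the derivative in the direction $e_{ij}$, and so it annihilates the $i$-th summand of $F$. Hence $f$ satisfies the equation of Lemma \ref{lem:prop} on a set $\Gamma$, with $A$ and $\rho$ that do not depend on $N$. We take $\rho$ small enough that $Q$ contains the ball in $H$ of radius $\rho$ around $p_0$.

Since $e-e_0$ is a bounded sequence in $H$, and
$$
p_0+y+\tau te=\bigl(p_0+y+\tau t(e-e_0)\bigr)+\tau te_0,
$$
it follows from \eqref{eq:pattern} that for large $N$,
\begin{equation} \label{eq:pattern2}
\sgn f(y,\tau t)=\eps_t \ \ \ {\rm for \ every} \ \|y\|<\rho/2 \ {\rm and} \ t=1,...,k.
\end{equation}

For each $e\in\{e_{ij}\}$, consider the restrictions to $Q$ of $F,\partial_eF,...,\partial_e^{n-1}F$. After a reduction, one of them, denoted by $G_e$, has the largest absolute value everywhere on $Q$, and it either vanishes identically or has no zeros. In the first case Lemma \ref{lem:prop}, with $M=0$, gives $f=0$ on $\Gamma$, contrary to \eqref{eq:pattern2}. We may therefore define
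$$
\xi_e=\frac{\nabla G_e}{G_e} \ \ \ \ {\rm and} \ \ \ \ \delta_l(e)=\|{\rm Proj}_{L_l}\xi_e\|, \ \ 1\leq l\leq n.
$$
The goal of the next two steps is to find an admissible pair for which $\delta_j(e)\lesssim1$.

\vskip0.3cm
\noindent{\bf Step 2: there is only one direction of fast growth.} We claim that for every $e$, after a reduction,
\begin{equation} \label{eq:one-dir}
\delta_l(e)\lesssim1 \ \ \ {\rm for \ some} \ 1\leq l\leq n.
\end{equation}
By part $(1)$ of Lemma \ref{lem:calc}, the alternative is that $\delta_l(e)\to\infty$ uniformly for every $l$. In that case, after a reduction, each $L_l$ has a basis vector $h_l$ for which $\lambda_l=\inr{h_l,\xi_e}$ satisfies $|\lambda_l|\geq\delta_l(e)/\sqrt d$. Relabelling for the duration of this step, we may also assume that $1\leq|\lambda_1|\leq\cdots\leq|\lambda_n|$ on $Q$.

Put $a_0=1$ and $a_l=(\partial_{h_l}\cdots\partial_{h_1}G_e)/G_e$, so that
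$$
a_l=\lambda_la_{l-1}+\partial_{h_l}a_{l-1}.
$$
Let us show by induction that $a_l=(1+o(1))\lambda_1\cdots\lambda_l$, uniformly on $Q$. If this holds for $l-1$, then by the ordering, $1\lesssim a_{l-1}\lesssim|\lambda_l|^n$ for large $N$. Part $(3)$ of Lemma \ref{lem:calc} gives $\partial_{h_l}a_{l-1}\lesssim|\lambda_l|^{1/2}a_{l-1}$, which is negligible compared with $\lambda_la_{l-1}$, and the induction continues.

In particular, $a_n$ has no zeros for large $N$. On the other hand, $G_e$ is a sum of ridge functions in the directions $w_1,...,w_n$, and $\partial_{h_l}$ annihilates the $l$-th one. Thus $a_n=0$, and this contradiction proves \eqref{eq:one-dir}.

\vskip0.3cm
\noindent{\bf Step 3: choosing the slice.} The pair $(l,e)$ given by \eqref{eq:one-dir} need not be admissible, so we examine the effect of changing $e$. Let $(j,e)$ and $(j,e')$ be admissible. Then $e'-e$ is a bounded sequence in $L_j$. Expanding $\partial_{e'}^r=(\partial_e+\partial_{e'-e})^r$ for $r<n$ and using part $(4)$ of Lemma \ref{lem:calc},
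$$
G_{e'}\lesssim(1+\delta_j(e))^nG_e, \ \ \ {\rm and \ in \ the \ same \ way,} \ \ \ G_e\lesssim(1+\delta_j(e'))^nG_{e'}.
$$
Apply part $(3)$ to $a=G_{e'}/G_e$ and $\Lambda=1+\delta_j(e)+\delta_j(e')$. Since $\nabla a/a=\xi_{e'}-\xi_e$, we have $\|\xi_{e'}-\xi_e\|\lesssim\Lambda^{1/2}$. It follows that $\Lambda\leq1+2\delta_j(e)+C\Lambda^{1/2}$, and hence that $\Lambda\lesssim1+\delta_j(e)$. Therefore,
\begin{equation} \label{eq:compare}
\|\xi_{e'}-\xi_e\|\lesssim(1+\delta_j(e))^{1/2}.
\end{equation}

After a reduction, there is one admissible pair $(j,e)$ that minimizes $\delta_j(e)$ among all admissible pairs, for every $N$ and at every point of $Q$. Let $l$ be as in \eqref{eq:one-dir} for this $e$, and set $e'=e_{jl}$. Both $(j,e')$ and $(l,e')$ are admissible. By minimality and \eqref{eq:compare},
$$
\delta_j(e)\leq\delta_l(e')\leq\delta_l(e)+\|\xi_{e'}-\xi_e\|\lesssim(1+\delta_j(e))^{1/2},
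$$
and so $\delta_j(e)\lesssim1$.

\vskip0.3cm
\noindent{\bf Step 4: passing to the limit.} Fix that pair and put $s=n+m+1$. By part $(4)$ of Lemma \ref{lem:calc} with $\Lambda=1$, after a reduction,
$$
\partial_y^\alpha\partial_e^rF\lesssim G_e \ \ \ {\rm whenever} \ r<n \ {\rm and} \ |\alpha|+r\leq s+n,
$$
where $\partial_y^\alpha$ denotes derivatives along $L_j$. Now choose $p_0$ and $\rho$ as in Step 1, and divide the function $f$ in \eqref{eq:slice} by the positive number $|G_e(p_0)|$. This does not affect \eqref{eq:pattern2}. Because $\delta_j(e)\lesssim1$, we have $|G_e(p_0+y)|\leq C|G_e(p_0)|$ for $y\in L_j$ with $\|y\|<\rho$.

By Lemma \ref{lem:prop}, the normalized functions are bounded in $C^s(\Gamma)$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly, together with its derivatives of order at most $n+m$, to a function $f_\infty$. The definition of $G_e$ implies that
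\begin{equation} \label{eq:nonzero}
\max_{r<n}|\partial_t^rf_\infty(0,0)|=1.
\end{equation}

Let $\|y\|<\rho/2$. By \eqref{eq:pattern2}, $f(y,\cdot)$ has a zero in $[0,k\tau]$. By the mean value theorem, its derivative takes nonzero values of alternating signs at $m$ points of that interval, its second derivative does so at $m-1$ points, and so on. Thus $\partial_t^rf(y,\cdot)$ has a zero in $[0,k\tau]$ for every $r<m$, and in the limit,
\begin{equation} \label{eq:cauchy}
\partial_t^rf_\infty(y,0)=0 \ \ \ {\rm for} \ \|y\|<\rho/2 \ {\rm and} \ r<m.
\end{equation}

Finally, let $P_j$ be as in $(B)$. Near $Q$,
$$
P_j(\partial)F=\sum_{i=1}^nP_j(w_i)\,g_i^{(m)}(\inr{w_i,\cdot})=0.
$$
As $P_j$ is invariant along $w_j$, it is a homogeneous polynomial in $\inr{e,\cdot}$ and in the linear forms given by the basis of $L_j$. These $d$ vectors converge to linearly independent vectors, so the coefficients of that polynomial converge. Evaluating at $\nu$ shows that the coefficient of $\inr{e,\cdot}^m$ is $P_j(\nu)$, whose limit is not $0$. Hence there are constants $c_{\alpha,r}$ such that on $\Gamma$,
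$$
\partial_t^mf_\infty=\sum_{r<m,\ |\alpha|=m-r}c_{\alpha,r}\,\partial_y^\alpha\partial_t^rf_\infty.
$$
Differentiating this identity repeatedly in $t$ and setting $t=0$, it follows by induction that the vanishing in \eqref{eq:cauchy} holds for every $r<n$. This contradicts \eqref{eq:nonzero}.
\end{proof}

\subsection{One hidden layer}
It remains to show that $(A)$ and $(B)$ hold for most $z$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\tau_N\to0$ and $F_N\in{\cal R}_n({\cal G})$ for which $\err_{\tau_N}(F_N)$ converges to the lower limit in question. Once $z$ is fixed, $F_N$ is a function of the first $d+1$ coordinates, of the form considered in Theorem \ref{thm:core}. Indeed, the family $\{c\,g(a\,\cdot+b)+c_0:g\in{\cal G},\ a,b,c,c_0\in\R\}$ is tame, and a neuron that ignores these coordinates may be assigned any direction. The unit vectors $w_{j}=w_{j,N}$ do not depend on $z$. Passing to a subsequence, let $w_j\to\bar w_j$.

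For $i\leq j$ choose a two-dimensional subspace $E_{ij}$ that contains $w_i$ and $w_j$, and assume, as we may, that $E_{ij}\to\bar E_{ij}$. If $\nu_z=(-z,1)$ belongs to none of the $\bar E_{ij}$'s, then $(A)$ holds with
$$
e_{ij}=\frac{{\rm Proj}_{E_{ij}^\perp}\nu_z}{\|{\rm Proj}_{E_{ij}^\perp}\nu_z\|^2}.
$$
Let $\Omega$ be the set of these $z$. The points of $\bar E_{ij}$ whose last coordinate is $1$ lie on a line, and a line contains at most two vertices of a cube. Hence $\Omega$ misses at most $n(n+1)\leq2n^2$ points of $\{0,1\}^d$.

Next, fix $j$. Among the homogeneous polynomials of degree $m$ that are invariant along $w_j$, those that vanish at $w_1,...,w_n$ form a subspace of codimension at most $n$. Along a subsequence these subspaces converge to a subspace ${\cal P}_j$, which has codimension at most $n$ in the space of homogeneous polynomials of degree $m$ that are invariant along $\bar w_j$. Set
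$$
B_j=\{z\in\Omega:P(\nu_z)=0 \ {\rm for \ every} \ P\in{\cal P}_j\}.
$$
Every $z\in\Omega\setminus\bigcup_jB_j$ satisfies both $(A)$ and $(B)$.

To estimate $\#B_j$, let $V_s$ be the space of functions $z\mapsto P(\nu_z)$ on $B_j$, where $P$ is homogeneous of degree $s$ and invariant along $\bar w_j$. By the definition of $B_j$, $\dim V_m\leq n$. For $z\in\Omega$ the vector $\nu_z$ is not parallel to $\bar w_j$, so some invariant linear form vanishes at none of these vectors. Multiplication by its powers shows that $\dim V_s\leq n$ for every $s\leq m$.

Every homogeneous polynomial of degree $m$ can be written as $\sum_{s=0}^m\inr{\bar w_j,\cdot}^{m-s}R_s$, with $R_s$ invariant and homogeneous of degree $s$. Also, since the last coordinate of $\nu_z$ is $1$, every polynomial in $z$ of degree at most $m$ is a homogeneous polynomial of degree $m$ in $\nu_z$. Therefore, the restrictions to $B_j$ of the polynomials of degree at most $m$ form a space of dimension at most $(m+1)n$.

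We conclude with a trace argument; estimates of this type can be found in \cite{NieWang}. Let $\Pi$ be the orthogonal projection of $\R^{\{0,1\}^d}$ onto the polynomials of degree at most $m$. Its range has an orthonormal basis consisting of $D_m$ normalized Walsh functions, so each diagonal entry of $\Pi$ is $D_m/2^d$. The principal submatrix indexed by $B_j$ has eigenvalues in $[0,1]$ and rank at most $(m+1)n$. Comparing its trace with its rank,
$$
\frac{\#B_j}{2^d}\leq\frac{(m+1)n}{D_m}.
$$

Thus $(A)$ and $(B)$ hold outside a set of $z$'s of probability at most
$$
\frac{2n^2}{2^d}+\frac{(m+1)n^2}{D_m}\leq\frac{(m+3)n^2}{D_m}.
$$
For each of the other $z$'s, Theorem \ref{thm:core} shows that the conditional probability of at least $m$ sign changes tends to $0$. The claim follows from \eqref{eq:runs}.
\end{proof}

\subsection{Two hidden layers}
\begin{proof}[Proof of Theorem \ref{thm:main}]
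Apply Theorem \ref{thm:lower} with ${\cal G}=\{\sigma\}$, $m=d$, $k=d^2$ and $n=\lfloor2^{d/2}/d\rfloor$. As $D_d=2^d$, the lower bound is at least $1/2-3/(2d)$. Fix $\tau>0$ for which every network of width at most $n$ satisfies $\err_\tau(F)\geq1/2-2/d$.

Write a point in the support of $U_\tau$ as $(x,x_0,z)$. We claim that $x_0-\inr{x,z}$ can be approximated uniformly on that support, to any accuracy, using one hidden layer of width $4d+1$. By $(T3)$, $\sigma$ is $C^2$ outside a finite set. Since it is continuous and not constant, there is a point $b$ at which $\sigma'(b)\neq0$, and as $h\to0$,
$$
\frac{\sigma(b+hs)-\sigma(b)}{h\sigma'(b)}\to s
$$
uniformly for bounded $s$. Thus one neuron suffices for any affine function. For the products $x_iz_i$ there are two cases.
\begin{description}
\item{$\bullet$} If $\sigma$ is $C^2$ near a point $b$ and $\sigma''(b)\neq0$, then $x_iz_i$ is the uniform limit, as $h\to0$, of
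$$
\frac{\sigma(b+h(x_i+z_i))+\sigma(b-h(x_i+z_i))-\sigma(b+h(x_i-z_i))-\sigma(b-h(x_i-z_i))}{4h^2\sigma''(b)}.
$$
\item{$\bullet$} Otherwise, $\sigma$ is piecewise affine and has a kink at some point $b$. For a small $h>0$ and $|s|\leq1$, $\sigma(b+hs)$ is the sum of an affine function and a nonzero multiple of $\max\{s,0\}$. On the support, $x_iz_i=\max\{x_i+z_i-1,0\}$, and all the affine terms are collected in a single neuron.
\end{description}
This proves the claim.

By \cite{LLPS}, if $\sigma$ is continuous and not a polynomial, the functions $s\mapsto\sigma(as+b)$ span a dense subspace of $C([1,k])$. Hence the vectors $(\sigma(at+b))_{t=1}^k$ span $\R^k$, and there is a univariate $\sigma$-network $\psi$ of width $k$ with $\psi(t)=(-1)^t$ for $t=1,...,k$. Compose $\psi$ with a sufficiently accurate approximation of $(x_0-\inr{x,z})/\tau$. The result is a network $F_*$ with two hidden layers of the stated widths, and $YF_*(U_\tau)\geq1/2$ almost surely.

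Finally, let $U=U_\tau+\zeta$, where $\zeta$ is independent of $(U_\tau,Y)$ and uniformly distributed in a small ball. Then $U$ has a bounded, compactly supported density. If the ball is small enough, $YF_*(U)>0$ by uniform continuity, which gives $(1)$. For each value of $\zeta$, the function $F(\cdot+\zeta)$ is a network of the same width as $F$, and $(2)$ follows by conditioning on $\zeta$.
\end{proof}

\subsection{Limitations of the lower bound} \label{sec:limits}
We end with two examples. The first shows that the term $m/k$ in Theorem \ref{thm:lower} reflects something that small networks can really do.

\begin{Lemma} \label{lem:sharp}
Let $\sigma$ be real analytic and not a polynomial, and let $1\leq m<k$. For every $\tau>0$ there is a $\sigma$-network $F$, with one hidden layer of width $\binom{2d+1+2m}{2m}$, such that $\err_\tau(F)\leq\frac12(1-m/k)$.
\end{Lemma}

\begin{proof}
The polynomial
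$$
-\prod_{l=1}^m\left(l+\frac12-\frac{x_0-\inr{x,z}}{\tau}\right)
$$
has degree $2m$ and is bounded away from $0$ on the support of $U_\tau$. It has the correct sign when $T\leq m+1$, and a constant sign for larger $T$. Its error is therefore at most $\frac12(1-m/k)$.

To approximate it we use the standard construction from \cite{Mha}. Choose $b$ at which no derivative of $\sigma$ vanishes. Then $u^\alpha$ is a multiple of $\partial_w^\alpha\sigma(\inr{w,u}+b)$ at $w=0$. For $|\alpha|\leq2m$, this derivative is a uniform limit on compact sets of finite differences that use only the weights $w=h\beta$, where $\beta$ is a multi-index with $|\beta|\leq2m$. There are $\binom{2d+1+2m}{2m}$ such multi-indices.
\end{proof}

For $m\leq d$, that width is at most $(7d/m)^{2m}$, while $D_m\geq\max\{2,d/m\}^m$. Thus, for an analytic tame activation that is not a polynomial, a width of $D_m^C$ suffices for an error of $\frac12(1-m/k)$, where $C$ is an absolute constant. By Theorem \ref{thm:lower}, an error of $\frac12(1-(m+1)/k)$ for all small $\tau$ requires a width of at least $(D_m/(k(m+3)))^{1/2}$.

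\vskip0.4cm
The second example shows that Theorem \ref{thm:lower} is false without tameness. Let $\sigma(s)$ be the fractional part of $s$ for $s\geq0$, and $0$ for $s<0$. Assume that $d/3$ and $1/(2\tau)$ are integers. Split the coordinates into three equal blocks, and write $\inr{x,z}=S_1+S_2+S_3$ accordingly. Set
$$
W=\sigma\left(\frac{S_1}{2\tau}\right)+\sigma\left(\frac{S_2}{2\tau}\right)-\sigma\left(\frac{x_0-S_3}{2\tau}\right).
$$
On the support of $U_\tau$, each of the three terms is a sum of $2^{d/3}$ neurons, one for every value of the relevant block of $z$. The unwanted neurons are switched off by subtracting from their argument a large multiple of the Hamming distance to that value, which is affine in $z$.

If the first two blocks of $Z$ are nonzero, the first two terms are independent and uniform on $[0,1]$. For even $T$, $W$ is then $0$ or $1$ with equal probabilities. For odd $T$, it takes the values $-1/2$, $1/2$ and $3/2$ with probabilities $1/8$, $3/4$ and $1/8$. Hence the network $1/4-W$, whose width is $3\cdot2^{d/3}$, has error at most $5/16+2^{1-d/3}$ for every even $k$ and arbitrarily small $\tau$. When $d$ is large and $k\geq d^2$, this is below the bound in Theorem \ref{thm:lower} for $m=d$.

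\end{document}
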